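\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{TRI-FILTRATION AND DIMENSION-FREE STABILITY OF TDA MAPPER FOR RANDOM POINT CLOUD DATA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bungula and Darcy showed that, in the absence of free-border points, TDA mapper with DBSCAN clustering gives a bi-filtration that is stable when every data point moves a small distance. A second sample from a high-dimensional population is not a small perturbation of the first, and the known convergence rates for mapper deteriorate with the dimension. We show that one change of clustering algorithm removes the dimension from the sampling error. In \emph{quorum clustering}, a core point is reached only when $MinPts$ nearby points have already been reached. This algorithm runs in cubic time, ignores the order of the data, and always gives a tri-filtration in cover size, $\eps$, and $MinPts$. For every distribution on every separable metric space, the tri-filtration of $n$ sample points is, with high probability, interleaved with that of the distribution. The cover and $\eps$ are not shifted at all, and $\sqrt{MinPts}$ is shifted by $O(\sqrt{\log n})$, simultaneously for all parameter values. This shift is minimax optimal. Quorum clusters lie between DBSCAN clusters at two radii of ratio $4$. No algorithm that gives filtrations with a smaller ratio has any distribution-free rate, and neither does DBSCAN itself. The tri-filtration is also stable against perturbation and outliers.
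\end{abstract}

\section{Introduction}

TDA mapper, due to Singh, M\'emoli and Carlsson \cite{SMC}, divides a dataset into overlapping bins, clusters each bin, and records how the clusters intersect. It is mostly applied to high-dimensional data, and the loops and flares of its output are read as statements about the population from which the data came. Such a reading is justified only if a new sample would show the same features.

Stability of mapper is usually expressed through filtrations. In \cite{DMW}, Dey, M\'emoli and Wang built filtrations of mapper complexes of a topological space by enlarging the cover. In \cite{BD}, Bungula and Darcy asked which clustering algorithms preserve this structure for point clouds. They found that complete-linkage and average-linkage do not, and that DBSCAN \cite{EKSX} does if there are no free-border points. Under that hypothesis they proved that moving each point by at most $\delta$ changes the bi-filtration in cover size and $\eps$ by a $2\delta$-interleaving.

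A perturbation theorem says something about sampling only when the sample is close to the population. In dimension $D$ this takes a number of points that is exponential in $D$, and the statistical theory of mapper reflects this. Carri\`ere, Michel and Oudot \cite{CMO} estimate the Reeb graph of a Lipschitz filter on a manifold at the rate $(\log n/n)^{1/b}$, assuming that balls of radius $r$ have mass at least a constant times $r^b$. Pegoraro, Conforti and Carri\`ere \cite{PCC} give finite-sample confidence regions in the interleaving distance under the same kind of mass assumption. Brown, Bobrowski, Munch and Wang \cite{BBMW} use a kernel density estimate whose bandwidth $r$ must satisfy $nr^D\geq C\log n$. Belch\'i, Brodzki, Burfitt and Niranjan \cite{BBBN} define and estimate a numerical measure of the variation of mapper between samples.

The situation is similar for clustering alone. Chaudhuri, Dasgupta, Kpotufe and von Luxburg \cite{CDKL} estimate the cluster tree of a density on $\R^D$ using the VC dimension of balls. The clusters of core points of DBSCAN are the components of the degree-Rips bi-filtration. Rolle and Scoccola \cite{RS} proved that they are stable in the Gromov--Hausdorff--Prokhorov distance. Blumberg and Lesnick \cite{BL} showed that outliers cost degree-Rips a factor of $3$ in scale, while the exponentially large subdivision-Rips bi-filtration is stable in the Gromov--Prokhorov distance. Kolbe and Mayr \cite{KM} study random subsampling of related bi-filtrations in doubling spaces. Stability in these distances does not give a dimension-free rate; see Remark 3 in section \ref{sec:sampling}.

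This paper proves a sampling theorem for mapper that assumes nothing about the distribution or the dimension. We modify DBSCAN so that no step of the algorithm can be triggered by fewer than $MinPts$ points. The resulting mapper complex $\M$ makes sense both for a point cloud and for a measure. Let $X$ be a sample of $n$ points from $P$, and write $MinPts=\lfloor m\rfloor+1$. Our main result, theorem \ref{thm:main}, states that with high probability there are interleaving maps
\[
\M(X;\U,\eps,m)\longrightarrow \M(nP;\U,\eps,m'),\qquad
\M(nP;\U,\eps,m)\longrightarrow \M(X;\U,\eps,m')
\]
for all covers $\U$ and all $\eps$ and $m$ at once, where $\sqrt{m'}=\sqrt m-O(\sqrt{\log n})$. The constant is explicit and does not depend on $P$ or on the metric space. In terms of the mass fraction $m/n$, the error is $O(\sqrt{\log n/n})$. As far as we know, no distribution-free interleaving bound that tends to zero was previously known for a mapper construction, or for a density-based hierarchical clustering within a constant factor of DBSCAN. We also prove that the shift is optimal and that DBSCAN cannot be modified less.

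Section \ref{sec:pipeline} sets up the mapper pipeline for measures. Section \ref{sec:dbscan} recalls DBSCAN and shows that it has no distribution-free rate, nor does any algorithm that gives filtrations and is within a factor less than $4$ of it. Section \ref{sec:quorum} introduces quorum clustering, proves that it gives filtrations, and shows that it attains the factor $4$. Section \ref{sec:stability} proves stability against perturbation and outliers, then the sampling theorem, and then that the mapper graph of the sample is isomorphic to that of the population for most large values of $MinPts$. Section \ref{sec:lower} proves the lower bound on the shift.

\section{TDA Mapper Pipeline for Measures}\label{sec:pipeline}

Throughout, $(\Omega,d)$ is a separable metric space, $N_r(x)$ is the closed ball of radius $r$ about $x$, and logarithms are natural. The pipeline is as follows.
\begin{itemize}
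\item A \emph{dataset} is a finite Borel measure $\mu$ on $\Omega$. A point cloud $X$ is identified with its counting measure, with multiplicities. A sample of $n$ points from a distribution $P$ will be compared with the dataset $nP$, which has the same total mass.
\item The \emph{filter function} is a Borel map $f:\Omega\to\R^q$, where $\R^q$ has the maximum norm. In practice $q$ is $1$ or $2$.
\item A \emph{box} is a product of $q$ closed intervals, which may be unbounded or empty. A \emph{cover} is a finite family $\U=\{U_i\}_{i\in I}$ of boxes. We never use that it covers the image of $f$. The \emph{bins} are the sets $f^{-1}(U_i)$. We write $U^\delta$ for the closed $\delta$-neighborhood of $U$, and $\U^\delta=\{U_i^\delta\}_{i\in I}$.
\item For a real \emph{level} $m\geq0$, a Borel set $A$ is \emph{heavy} if $\mu(A)>m$. For a point cloud this says that $A$ contains at least $MinPts=\lfloor m\rfloor+1$ data points.
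\item A clustering algorithm, with parameters $\eps\geq 0$ and $m$, returns disjoint clusters in each bin.
\item The output has a vertex $(i,C)$ for each cluster $C$ of the $i$th bin. In the ordinary nerve, vertices span a simplex when their clusters have a common point. In the \emph{heavy nerve}, they span a simplex when the intersection of their clusters is heavy.
\end{itemize}
We fix an integer $w\geq2$ and keep only simplices with at most $w$ vertices. Thus $w=2$ gives the mapper graph, and $w=k+2$ suffices for the $k$th homology group of the full complex.

A \emph{parameter} is a triple $\theta=(\U,\eps,m)$. We write $\theta\leq\theta'$ if the covers have the same index set, $U_i\subseteq U_i'$ for all $i$, $\eps\leq\eps'$, and $m\geq m'$. A \emph{tri-filtration} is a family of complexes $M_\theta$ with simplicial \emph{structure maps} $M_\theta\to M_{\theta'}$, for $\theta\leq\theta'$, that are compatible with composition.

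\section{DBSCAN}\label{sec:dbscan}

A point $x$ of a point cloud is a \emph{core point} if $N_\eps(x)$ is heavy. DBSCAN \cite{EKSX} puts two core points in the same cluster exactly when they are joined by a chain of core points with steps of length at most $\eps$. Every other point within $\eps$ of a core point is attached to the cluster of one such core point. If more than one cluster is available, the point is a \emph{free-border point} \cite{BD}, and the choice depends on the order of the data. Everything we say about DBSCAN holds however these choices are made.

\subsection{No Rate of Convergence: DBSCAN and Nearby Algorithms}

\begin{definition}[monotone, $(a,b)$-close]
A clustering algorithm is \emph{monotone} if, for fixed $\eps$ and $m$, every cluster of a subset of a point cloud lies in a cluster of the whole cloud. For $0<a\leq b$, it is \emph{$(a,b)$-close to DBSCAN} if, for all $\eps$ and $m$, every DBSCAN cluster at radius $a\eps$ lies in one of its clusters, and each of its clusters lies in a DBSCAN cluster at radius $b\eps$.
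\end{definition}

Monotonicity is the property that gives a filtration of cluster covers as the bins grow.

\begin{theorem}[No rate below the factor $4$]\label{thm:norate}
Suppose an algorithm is $(a,b)$-close to DBSCAN, and either $b<3a$, or the algorithm is monotone and $b<4a$. Then there are a nonempty open interval $J$ and a constant $c>0$ with the following property. For every large $n$ there is a distribution on $\{0,1,2,3,4\}\subset\R$ such that, with probability at least $c$, two independent samples $X$ and $Y$ of size $n$ satisfy:
\[
\text{for all $\eps\in J$ and $m\leq n/4$,\quad $X$ has one cluster and $Y$ has two fixed clusters.}
\]
\end{theorem}

\begin{proof}
Let $e=3$ in the first case and $e=4$ in the second, and put $J=(1/a,e/b)$. Give mass $1/n$ to each of $1,\dots,e-1$, and divide the remaining mass equally between $0$ and $e$. With probability bounded away from zero, $X$ contains all of $1,\dots,e-1$, $Y$ contains none of them, and both samples have more than $n/4$ points at each of $0$ and $e$. Let $\eps\in J$ and $m\leq n/4$.

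Since $b\eps<e$, DBSCAN divides $Y$ into the points at $0$ and the points at $e$, at both radii $a\eps$ and $b\eps$. Hence so does the algorithm.

If $e=3$, all points of $X$ are core points at radius $a\eps>1$ and form one DBSCAN cluster, so the algorithm returns one cluster. If $e=4$, consider the subset of $X$ lying in $\{0,1,2\}$. At radius $a\eps$ the points at $0$ and $1$ are core points, so the whole subset is one DBSCAN cluster, and hence one cluster of the algorithm. The same holds for the subset lying in $\{2,3,4\}$. By monotonicity each subset lies in a cluster of $X$. These two clusters share the points at $2$, so they are equal.
\end{proof}

Take a cover with one bin. On the whole region $\eps\in J$, $m/n\leq1/4$, the structure maps on $H_0$ have rank two for $Y$, so they cannot factor through $H_0$ for $X$. Thus there is no interleaving whose shifts in $\eps$ and $m/n$ tend to zero uniformly over distributions. The first case includes DBSCAN itself, and its constant $3$ is the one found for outliers in \cite{BL}. The constant $4$ in the second case comes from the point $2$, which for large $m$ is a free-border point.

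\section{Quorum Clustering}\label{sec:quorum}

DBSCAN extends a cluster whenever \emph{one} nearby core point belongs to it, and a sample may or may not contain that point. We ask for a heavy set of such points instead. Reachability then ceases to be symmetric. We cannot repair this by taking a transitive closure, since that would again allow chains through single points. The definition below is arranged so that reachability is already transitive.

\begin{definition}[quorum-reachable]\label{def:reach}
Fix a dataset $\mu$, a box $U$ with bin $B=f^{-1}(U)$, a radius $\eps$, and a level $m$. The set of core points is
\[
K=\{x\in B: N_\eps(x)\cap B\text{ is heavy}\}.
\]
For $x\in K$ let
\[
R_0(x)=N_\eps(x)\cap K,\qquad
R_{j+1}(x)=R_j(x)\cup\{y\in K: N_{2\eps}(y)\cap R_j(x)\text{ is heavy}\},
\]
and $R(x)=\bigcup_{j\geq0}R_j(x)$. For $x\notin K$ all these sets are empty. We write $x\to y$ if $R(x)\cap R_0(y)$ is heavy.
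\end{definition}

\begin{definition}[quorum cluster, quorum mapper]
Write $x\sim y$ if $x\to y$ and $y\to x$, and let $[x]_U=\{y:x\sim y\}$. A \emph{quorum cluster} is a heavy set of the form $[x]_U$. The complex $\M(\mu;\U,\eps,m)$ is the heavy nerve of the quorum clusters of the bins of $\U$.
\end{definition}

\noindent\textit{Remark 1.} The separate ingredients are familiar. The growth rule is bootstrap percolation \cite{CLR}. Different radii for density and for linking are used in robust single linkage \cite{CDKL}. Clustering by mutual reachability appears in \cite{CMRS}, a minimum cluster size in \cite{CMS}, and a minimum intersection size is an option in Kepler Mapper \cite{Kep}.

\medskip
The measure of a section of a Borel set is a Borel function of the remaining variables. By induction, membership in each of the sets above is therefore a Borel condition jointly in the points, in $\eps$, and in the endpoints of $U$. We use this without further comment.

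\begin{lemma}\label{lem:trans}
\begin{enumerate}
\item[(a)] If $y\in K$ and $N_{2\eps}(y)\cap R(x)$ is heavy, then $y\in R(x)$.
\item[(b)] If $x\to y$, then $R(y)\subseteq R(x)$.
\item[(c)] The relation $\sim$ is symmetric and transitive. Hence distinct quorum clusters of a bin are disjoint, and $C=[x]_U$ for every point $x$ of a cluster $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sets $R_j(x)$ increase to $R(x)$, and heaviness is a strict inequality. So $N_{2\eps}(y)\cap R_j(x)$ is heavy for some $j$, and $y\in R_{j+1}(x)$.

(b) Every $z\in R_0(y)$ is a core point, and $N_{2\eps}(z)$ contains the heavy set $R(x)\cap R_0(y)$. By (a), $R_0(y)\subseteq R(x)$. Applying (a) inductively gives $R_j(y)\subseteq R(x)$ for every $j$.

(c) If $x\to y$ and $y\to z$, then by (b) the set $R(x)\cap R_0(z)$ contains the heavy set $R(y)\cap R_0(z)$. Thus $\to$ is transitive, and the rest follows.
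\end{proof}

\noindent\textit{Remark 2.} For a point cloud $X$, the intersections of all these sets with $X$ depend only on the distances and filter values in $X$. The same is then true of $\M(X;\theta)$, and when only point clouds are involved we identify a cluster with the set of its data points. In a bin with $n$ points, one set $R(x)$ is computed in $O(n^2)$ steps by keeping, for each point, the number of its $2\eps$-neighbors reached so far. All clusters of the bin are therefore found in $O(n^3)$ steps. For $MinPts=1$ we recover single-linkage with cutting height $2\eps$ and the ordinary nerve.

\subsection{Filtration of Cluster Covers, Simplicial Complexes and Homology Groups}

\begin{lemma}\label{lem:mono}
If $U$ or $\eps$ increases, or $m$ decreases, then each of the sets $K$, $R_j(x)$, $R(x)$ and $[x]_U$ can only grow. The same holds when points are added to a point cloud.
\end{lemma}

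\begin{proof}
After any of these changes, a superset of a heavy set is heavy. Apply this to $K$, then to $R_j(x)$ by induction on $j$, and then to $R(x)\cap R_0(y)$.
\end{proof}

So each cluster at $\theta$ lies in a unique cluster of the corresponding bin at any $\theta'\geq\theta$, and heavy intersections stay heavy. Uniqueness makes these assignments compatible with composition. This proves the following theorem.

\begin{theorem}[Filtration in the parameters $\U$, $\eps$ and $MinPts$]\label{thm:filt}
For every dataset $\mu$, inclusion of clusters makes $\M(\mu;\theta)$ a tri-filtration of simplicial complexes, and $H_k(\M(\mu;\theta))$ a tri-filtration of homology groups.
\end{theorem}

\subsection{Comparison with DBSCAN}

Let $\D(X;\U,\eps,m)$ be the usual mapper complex, that is, the ordinary nerve of the DBSCAN clusters. Free-border points are allowed.

\begin{theorem}[The factor $4$ is attained]\label{thm:close}
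Quorum clustering is monotone and $(\frac12,2)$-close to DBSCAN. If $f$ is $1$-Lipschitz, inclusion of clusters gives simplicial maps
\[
\D(X;\U,\tfrac\eps2,m)\to\M(X;\U^{\eps},\eps,m),\qquad \M(X;\U,\eps,m)\to\D(X;\U,2\eps,m).
\]
\end{theorem}

\begin{proof}
Monotonicity is part of lemma \ref{lem:mono}. Let $A$ be a heavy subset of a bin $B$ with diameter at most $\eps$. Then $A\subseteq K$, and $A\subseteq R_0(x)$ for every $x\in A$. Hence $A$ lies in one quorum cluster.

This applies to $A_p=N_{\eps/2}(p)\cap B$ for every core point $p$ at radius $\eps/2$. A DBSCAN cluster at radius $\eps/2$ is covered by the sets $A_p$ of its core points, and consecutive sets along a chain of core points intersect. So it lies in one quorum cluster.

Conversely, every point of $R(x)$ is joined to $x$ by a chain in $K$ with steps of length at most $2\eps$. If $x\to y$, then $R(x)$ meets $R_0(y)$, so $y$ is joined to $x$ by such a chain too. Points of $K$ are core points at radius $2\eps$. Hence a quorum cluster lies in one DBSCAN cluster at radius $2\eps$.

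The second map is simplicial because heavy sets are nonempty. For the first, suppose several DBSCAN clusters share a point $x$, and choose $A_p\ni x$ in one of their bins. All of $A_p$ is within $\eps$ of $x$, so $A_p$ is contained in each of the enlarged bins. In each of them it lies in the quorum cluster of $x$. These clusters therefore have a heavy intersection.
\end{proof}

By theorem \ref{thm:norate}, no monotone algorithm with a distribution-free rate has a smaller ratio $b/a$.

\subsection{Comparison with the Mapper of a Density}

The population complex also has the expected meaning in the classical setting. Let $\Omega=\R^D$, let $f$ be $1$-Lipschitz, and let $P$ have a density $p$ with a nondecreasing modulus of continuity $\omega$. Let $\mathbb{L}(\U,\lambda)$ be the topological mapper of $\{p\geq\lambda\}$, that is, the nerve of the connected components of the sets $\{p\geq\lambda\}\cap f^{-1}(U_i)$.

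\begin{prop}\label{prop:density}
Let $\eps>0$ and $V=n\operatorname{vol}N_\eps(0)$. For $\lambda\geq0$ and $0\leq\lambda'<\lambda-\omega(3\eps)$, inclusion of sets gives simplicial maps
\[
\mathbb{L}(\U,\lambda)\to\M(nP;\U^{3\eps},\eps,\lambda'V),\qquad
\M(nP;\U,\eps,\lambda V)\to\mathbb{L}(\U^\eps,\lambda-\omega(2\eps)).
\]
\end{prop}

\begin{proof}
Let $\Gamma$ be a component of $\{p\geq\lambda\}\cap f^{-1}(U)$, and put $\Gamma^r=\Gamma+N_r(0)$. The set $\Gamma^{3\eps}$ lies in the bin of $U^{3\eps}$, and on it $p\geq\lambda-\omega(3\eps)>\lambda'$. So for some $\eta\in(0,\eps)$ every ball of radius $\eps-\eta$ in $\Gamma^{3\eps}$ is heavy. Hence $\Gamma^{2\eps}\subseteq K$, and $R_0(x)=N_\eps(x)$ for $x\in\Gamma^\eps$. If $x,y\in\Gamma^\eps$ and $d(x,y)\leq2\eta$, each point of $N_{\eps-\eta}(y)$ is within $2\eps$ of all of $N_{\eps-\eta}(x)$, so it lies in $R_1(x)$. Thus $x\to y$, and likewise $y\to x$. Since $\Gamma^\eps$ is connected and heavy, it lies in one cluster. If several components share a point, their clusters share the heavy $\eps$-ball about it.

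For the second map, the $\eps$-ball about a core point contains a point where $p>\lambda$. So the ball lies in $\{p\geq\lambda-\omega(2\eps)\}\cap f^{-1}(U^\eps)$. Any two points of a cluster are joined by a chain of core points with steps at most $2\eps$, and the union of the $\eps$-balls along the chain is connected. Hence the cluster lies in one component. The map is simplicial because heavy sets are nonempty.
\end{proof}

\section{Tri-Filtrations and Stability}\label{sec:stability}

\subsection{Interleaving of Tri-filtrations}

We use interleavings with respect to general shifts, as in \cite{BdSS}. A \emph{shift} is an order-preserving map $\tau$ with $\theta\leq\tau\theta$, defined on all parameters whose level is at least some constant.

\begin{definition}[$\tau$-interleaving]
Tri-filtrations $M$ and $M'$ are \emph{$\tau$-interleaved} if there are simplicial maps $\phi_\theta:M_\theta\to M'_{\tau\theta}$ and $\psi_\theta:M'_\theta\to M_{\tau\theta}$ that commute with the structure maps, such that $\psi_{\tau\theta}\circ\phi_\theta$ and $\phi_{\tau\theta}\circ\psi_\theta$ are structure maps whenever they are defined.
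\end{definition}

Applying $H_k$ gives an interleaving of the homology groups with the same shift.

\begin{lemma}\label{lem:common}
Suppose a set $G$ of points common to the spaces of two datasets has the following property whenever $\tau\theta$ is defined. For each cluster $C$ of either dataset at $\theta$, the set $C\cap G$ is nonempty and lies in a cluster of the other dataset, in the corresponding bin, at $\tau\theta$. If the resulting maps on vertices are simplicial, they form a $\tau$-interleaving.
\end{lemma}

\begin{proof}
Choose $x\in C\cap G$. Every composite of these maps and structure maps sends $C$ to a cluster containing $x$. A bin has at most one such cluster, so any two composites with the same source and target agree.
\end{proof}

\subsection{Stability Against Perturbation and Outliers}

Let $X$ and $Y$ be point clouds, each with its own metric and filter function. We call $Y$ a \emph{$(\delta,t)$-perturbation} of $X$ if, after deleting at most $t$ points from each, there is a bijection between the remaining points that changes distances by at most $2\delta$ and filter values by at most $\delta$. For a $1$-Lipschitz filter, this allows moving every point by $\delta$ and then replacing $t$ points arbitrarily. It also allows a filter that was estimated from the data with error at most $\delta$.

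\begin{prop}\label{prop:pert}
If $Y$ is a $(\delta,t)$-perturbation of $X$, then $\M(X;\cdot)$ and $\M(Y;\cdot)$ are interleaved with respect to the shift $(\U,\eps,m)\mapsto(\U^\delta,\eps+2\delta,m-t)$, $m\geq t$.
\end{prop}

\begin{proof}
Identify the remaining points by the bijection and call this set $G$. Use primes for the objects of $Y$ at the shifted parameter. If $A\subseteq X$ has more than $m$ points, then $A\cap G$ has more than $m-t$, so it is heavy in $Y$. Applying this at each step of definition \ref{def:reach} gives $K\cap G\subseteq K'$, and then $R_j(x)\cap G\subseteq R_j'(x)$ for $x\in G$ by induction on $j$. Hence for $x,y\in G$, the relation $x\to y$ in $X$ implies $x\to y$ in $Y$. The same count shows that a cluster, or a heavy intersection of clusters, meets $G$ in a set that is heavy in $Y$. The roles of $X$ and $Y$ are symmetric, so lemma \ref{lem:common} applies.
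\end{proof}

For $t=0$ this is the analogue of the $2\delta$-interleaving of \cite{BD}, with no hypothesis on free-border points.

\subsection{Stability Against Sampling}\label{sec:sampling}

Let $P$ be any Borel probability measure on $\Omega$. Fix $n\geq5$ and $\alpha\in(0,1)$, and put
\begin{equation}\label{eq:s}
s=2\sqrt{(2qw+7)\log(3n)+\log(1/\alpha)}.
\end{equation}

\begin{theorem}[Dimension-free interleaving of sample and population]\label{thm:main}
Let $X$ consist of $n$ independent points with distribution $P$. With probability at least $1-\alpha$, the tri-filtrations $\M(X;\cdot)$ and $\M(nP;\cdot)$ are interleaved with respect to the shift
\[
(\U,\eps,m)\longmapsto\bigl(\U,\ \eps,\ (\sqrt m-s)^2\bigr),\qquad m\geq s^2,
\]
simultaneously for all covers, radii and levels. Moreover, there is then a Borel set $G\supseteq X$ with $P(G)\geq1-1/n$ such that each interleaving map sends a cluster $C$ to the cluster of the same bin that contains $C\cap G$.
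\end{theorem}

There are no clusters when $m\geq n$, so the fraction $m/n$ is shifted by at most $2s/\sqrt n$. The constant in \eqref{eq:s} has not been optimized. For the mapper graph of a real-valued filter with $n=10^5$ and $\alpha=0.05$, it gives $s\approx24$.

\medskip
\noindent\textit{Remark 3.} Stability against perturbation and outliers does not imply such a theorem. Let $P$ be uniform on the points $\pm e_1,\dots,\pm e_D$ of $\R^D$, with $D$ much larger than $n^2$. With high probability the sample has diameter $\sqrt2$. On the other hand, every set of diameter less than $2$ has probability at most $1/2$. So for all diameters in $(\sqrt2,2)$ and mass fractions in $(1/2,1)$, the subdivision-Rips complex of the sample is nonempty and that of the population is empty.

\medskip
We cannot use a uniform law of large numbers, because balls may have infinite VC dimension and the sets $R(x)$ of the sample depend on all of its points. Instead we show that it is enough to count sample points in certain sets defined by the \emph{population} (lemma \ref{lem:transfer}). Polynomially many of these sets account for all parameters (lemma \ref{lem:round}). Each is specified by a few random points, so a union bound applies as in sample compression \cite{FW} (lemma \ref{lem:prob}).

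We draw two extra points, which will be used to control $G$. Let $Z_1,\dots,Z_{n+2}$ be independent with distribution $P$, let $X=(Z_1,\dots,Z_n)$, and let $Z$ be the set of all $n+2$ points. Put
\[
\mu=nP,\qquad \nu=\text{the counting measure of }X.
\]

\begin{definition}[domination]
A \emph{configuration} $\mathfrak c=(\lambda;\mathbf U,\eps,m)$ consists of a dataset $\lambda\in\{\mu,\nu\}$, a list $\mathbf U=(U_1,\dots,U_w)$ of boxes, a radius and a level. We write $\mathfrak c\preceq\mathfrak c'$ if the following hold for every $x\in Z$, where primes refer to $\mathfrak c'$:
\begin{enumerate}
\item[(i)] $[x]_{U_l}\cap Z\subseteq[x]'_{U'_l}$ for $l=1,\dots,w$;
\item[(ii)] if $\lambda\bigl(\bigcap_l[x]_{U_l}\bigr)>m$, then $\lambda'\bigl(\bigcap_l[x]'_{U'_l}\bigr)>m'$.
\end{enumerate}
\end{definition}

This relation is transitive. By lemma \ref{lem:mono}, it holds if $\mathfrak c'$ is obtained from $\mathfrak c$ by enlarging the boxes and the radius and lowering the level.

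\begin{definition}[test sets]
The \emph{test sets} of $(\mathbf U,\eps,\ell)$ are the following sets, for $x,y\in Z$. All are computed from the dataset $\mu$ at radius $\eps$ and level $\ell$, and the first three are formed for each box of $\mathbf U$.
\begin{itemize}
\item $T_1=N_\eps(y)\cap B$.
\item $T_2=N_{2\eps}(y)\cap R_j(x)$, where $j$ is the least index for which this set is heavy. If there is no such index, $T_2=N_{2\eps}(y)\cap R(x)$.
\item $T_3=R(x)\cap R_0(y)$.
\item $T_4=[x]_{U_1}\cap\dots\cap[x]_{U_w}$.
\end{itemize}
A set $A$ is \emph{accurate} if $\bigl|\sqrt{\nu(A)}-\sqrt{\mu(A)}\bigr|\leq s-1$.
\end{definition}

The growth of $R(x)$ may take infinitely many rounds, but each pair $x,y$ contributes only one set $T_2$ per box.

\begin{lemma}\label{lem:transfer}
Suppose all test sets of $(\mathbf U,\eps,\ell)$ are accurate.
\begin{enumerate}
\item[(a)] If $\sqrt\ell\geq\sqrt m+s-1$, then $(\mu;\mathbf U,\eps,\ell)\preceq(\nu;\mathbf U,\eps,m)$.
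\item[(b)] If $\sqrt m\geq\sqrt\ell+s-1$, then $(\nu;\mathbf U,\eps,m)\preceq(\mu;\mathbf U,\eps,\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Hats denote objects computed from $\nu$ at level $m$. The other objects are computed from $\mu$ at level $\ell$. Fix a box of $\mathbf U$ and a point $x\in Z$. We use repeatedly that $\nu$ is supported in $Z$.

(a) For a test set $T$, accuracy shows that $\mu(T)>\ell$ implies $\nu(T)>m$. The sets $T_1$ give $K\cap Z\subseteq\hat K$. Hence $R_0(y)\cap Z\subseteq\hat R_0(y)$ for all $y\in Z$.

We claim that $R_j(x)\cap Z\subseteq\hat R(x)$ for every $j$. Assume this for $j$, and let $y\in Z$ belong to $R_{j+1}(x)\setminus R_j(x)$. Then $y\in K$, and $j$ is the least index for which $N_{2\eps}(y)\cap R_j(x)$ is heavy. This set is therefore $T_2$, and $\nu(T_2)>m$. By the inductive hypothesis, $\nu(N_{2\eps}(y)\cap\hat R(x))>m$. Since $y\in\hat K$, lemma \ref{lem:trans}(a) gives $y\in\hat R(x)$. This proves the claim.

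For $y\in Z$ we now have $T_3\cap Z\subseteq\hat R(x)\cap\hat R_0(y)$. So $x\to y$ for $\mu$ implies $x\to y$ for $\nu$, which proves (i). If $\mu(T_4)>\ell$, then $\nu(T_4)>m$. By (i), $T_4\cap Z$ lies in all $w$ of the $\nu$-classes of $x$. This proves (ii).

(b) Now $\nu(T)>m$ implies $\mu(T)>\ell$ for every test set. The sets $T_1$ give $\hat K\cap Z\subseteq K$. Hence $\hat R_0(y)\cap Z\subseteq R_0(y)$ for all $y\in Z$.

We claim that $\hat R_j(x)\cap Z\subseteq R(x)$ for every $j$. Assume this for $j$, and let $y\in Z$ belong to $\hat R_{j+1}(x)\setminus\hat R_j(x)$. Then $y\in K$ and $\nu(N_{2\eps}(y)\cap R(x))>m$. Suppose $y\notin R(x)$. Then none of the sets $N_{2\eps}(y)\cap R_i(x)$ is heavy for $\mu$, so $T_2=N_{2\eps}(y)\cap R(x)$. It follows that $\mu(T_2)>\ell$, and lemma \ref{lem:trans}(a) gives $y\in R(x)$, a contradiction. This proves the claim.

For $y\in Z$ we now have $\hat R(x)\cap\hat R_0(y)\cap Z\subseteq T_3$. So $x\to y$ for $\nu$ implies $x\to y$ for $\mu$, which proves (i). If the $\nu$-classes of $x$ have a heavy intersection, then $\nu(T_4)>m$ by (i), and so $\mu(T_4)>\ell$. This proves (ii).
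\end{proof}

Next we reduce to finitely many parameters. For an integer $k\geq1$, the \emph{$k$th grid} consists of the following radii, boxes and levels.
\begin{itemize}
\item Call the numbers $d(Z_i,Z_j)$ and $d(Z_i,Z_j)/2$, for $i<j$, \emph{critical}. The grid radii are $0$, $k$, and the numbers $c$ and $\max(c-1/k,0)$ for $c$ critical.
\item In coordinate $a$, a grid box has lower endpoint $-\infty$, $f_a(Z_i)$ or $f_a(Z_i)+1/k$, and upper endpoint $+\infty$, $f_a(Z_j)$ or $f_a(Z_j)-1/k$, for some $i$ and $j$.
\item The grid levels are $0,1,\dots,n$.
\end{itemize}
Call $(Z_1,\dots,Z_{n+2})$ \emph{good} if, for infinitely many $k$, all test sets of all parameters in the $k$th grid are accurate.

\begin{lemma}\label{lem:round}
Suppose $(Z_1,\dots,Z_{n+2})$ is good. Then for all $\mathbf U$, all $\eps$, and all $m\geq s^2$, with $m'=(\sqrt m-s)^2$,
\[
(\mu;\mathbf U,\eps,m)\preceq(\nu;\mathbf U,\eps,m')\qquad\text{and}\qquad(\nu;\mathbf U,\eps,m)\preceq(\mu;\mathbf U,\eps,m').
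\]
\end{lemma}

\begin{proof}
We may assume $m<n$, since otherwise no set is heavy at level $m$. Let $\eps^-$ be the largest critical number that is at most $\eps$, or $0$ if there is none. Let $\eps^+=c-1/k$, where $c$ is the smallest critical number greater than $\eps$, or $\eps^+=k$ if there is none. Let $U_l^-$ be the smallest box containing $f(Z)\cap U_l$; it may be the empty box, which is in the grid. Obtain $U_l^+$ by moving each endpoint of $U_l$ outward until it is $1/k$ short of the nearest coordinate value of $f(Z)$ strictly beyond it, or to infinity if there is no such value. An empty $U_l$ is left empty.

For all large $k$ these are grid parameters with $\eps^-\leq\eps\leq\eps^+$ and $U_l^-\subseteq U_l\subseteq U_l^+$. The three boxes have the same points of $Z$ in their bins. The three radii define the same relations $d\leq\eps$ and $d\leq2\eps$ on $Z$. Therefore, at any given level, the sets computed from $\nu$ for points of $Z$ have the same intersections with $Z$ in all three cases.

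Choose such a $k$ for which all test sets are accurate. Rounding a level to a neighboring integer changes its square root by at most $1$. Lemmas \ref{lem:mono} and \ref{lem:transfer} now give
\begin{align*}
(\mu;\mathbf U,\eps,m)&\preceq(\mu;\mathbf U^+,\eps^+,\lfloor m\rfloor)\preceq(\nu;\mathbf U^+,\eps^+,m')\preceq(\nu;\mathbf U,\eps,m'),\\
(\nu;\mathbf U,\eps,m)&\preceq(\nu;\mathbf U^-,\eps^-,m)\preceq(\mu;\mathbf U^-,\eps^-,\lceil m'\rceil)\preceq(\mu;\mathbf U,\eps,m').\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:prob}
The tuple $(Z_1,\dots,Z_{n+2})$ is good with probability at least $1-\alpha/n^2$.
\end{lemma}

\begin{proof}
Let $W$ be binomial with mean $\gamma>0$. Chernoff's inequality bounds $\Pr(W\geq z)$ for $z\geq\gamma$, and $\Pr(W\leq z)$ for $0\leq z\leq\gamma$, by $\exp(-(z\log(z/\gamma)-z+\gamma))$. The inequality $\log u\leq u-1$ at $u=\sqrt{\gamma/z}$ gives $z\log(z/\gamma)-z+\gamma\geq(\sqrt z-\sqrt\gamma)^2$. Hence, with $L=s^2/4$,
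\begin{equation}\label{eq:chernoff}
\Pr\bigl(|\sqrt W-\sqrt\gamma|>\sqrt L\bigr)\leq2e^{-L}.
\end{equation}
This is also true when $\gamma=0$.

Fix $k$ and put $N=n+2$. A test set of the $k$th grid is specified by the following choices: its type ($4$ ways), the indices of $x$ and $y$ ($N^2$ ways), a radius (at most $2N^2$ ways), a level (at most $N$ ways), and at most $2qw$ endpoints ($2N+1$ ways each). There are at most $8N^5(2N+1)^{2qw}$ specifications.

Fix one, and let $T$ be the resulting set. Since $\mu$ is not random, $T$ depends on at most $r=2qw+4$ of the points $Z_i$. Condition on these points. In the count $\nu(T)$, replace those that belong to $X$ by fresh independent points, leaving $T$ unchanged. The new count $W$ is binomial with mean $\mu(T)$, and $|\nu(T)-W|\leq r$. By \eqref{eq:chernoff}, with probability at least $1-2e^{-L}$,
\[
\bigl|\sqrt{\nu(T)}-\sqrt{\mu(T)}\bigr|\leq\sqrt L+\sqrt r\leq s-1.
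\]
The last step uses $(\sqrt r+1)^2\leq2(r+1)\leq L$.

Since $2N+1\leq3n$, some test set of the $k$th grid is inaccurate with probability at most
\[
16N^5(2N+1)^{2qw}e^{-L}\leq(3n)^{2qw+5}e^{-L}\leq\alpha/n^2.
\]
A tuple that is not good fails for all large $k$. By Fatou's lemma this also has probability at most $\alpha/n^2$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
Given $X$, let $E\subseteq\Omega\times\Omega$ be the set of pairs $(z,z')$ for which $(X,z,z')$ is not good. By lemma \ref{lem:prob} and Fubini's theorem, the expectation of $(\mu\otimes\mu)(E)$ is at most $\alpha$. So with probability at least $1-\alpha$ we have $(\mu\otimes\mu)(E)\leq1$. Fix such a sample $X$.

Let $E_z=\{z':(z,z')\in E\}$, $G_0=\{z:\mu(E_z)\leq1\}$, and $G=G_0\cup X$. Markov's inequality gives $\mu(\Omega\setminus G_0)\leq1$. Hence $G_0$ is nonempty and $P(G)\geq1-1/n$. Every $x\in G$ has the following property:
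\begin{equation}\label{eq:probe}
\text{for all $z'$ outside a set of $\mu$-measure at most $1$, some good tuple $(X,z,z')$ contains $x$.}
\end{equation}
Indeed, take $z=x$ if $x\in G_0$, and any fixed $z\in G_0$ if $x\in X$.

Let $m\geq s^2$ and $m'=(\sqrt m-s)^2$, and fix a box and a radius. Suppose $C$ is a cluster of $\mu$ at level $m$. Then $\mu(C)>2$, so $C\cap G$ is nonempty. For $x,y\in C\cap G$, choose $z'\in C$ outside the two exceptional sets in \eqref{eq:probe}. Lemma \ref{lem:round} and condition (i) give $x\sim z'$ and $y\sim z'$ for $\nu$ at level $m'$. So $C\cap G$ lies in a single class of $\nu$ at level $m'$.

Suppose instead that $C$ is a cluster of $\nu$ at level $m$. It contains a point $y$ of $X$. Every $x\in C\cap G$ lies in a good tuple together with $y$, so $x\sim y$ for $\mu$ at level $m'$. Again $C\cap G$ is nonempty and lies in a single class.

Finally, take a simplex of either complex at level $m$. The intersection of its clusters is heavy, so it contains a point $x\in G$. List the boxes of the simplex, repeating one of them if there are fewer than $w$, and apply condition (ii) in a good tuple containing $x$. The corresponding classes of the other dataset then have a heavy intersection at level $m'$. In particular these classes are clusters, and the maps on vertices are simplicial. Lemma \ref{lem:common} completes the proof.
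\end{proof}

The parameters of mapper are normally chosen after looking at the data. The theorem allows this, since a single event covers every choice.

\begin{corollary}\label{cor:rank}
Take homology with coefficients in a field. With probability at least $1-\alpha$, for all $\U$, $\eps$, $k$, and $m\geq s^2$, with $m_\pm=(\sqrt m\pm s)^2$,
\[
\dim H_k(\M(nP;\U,\eps,m))\ \geq\ \operatorname{rank}\Bigl(H_k(\M(X;\U,\eps,m_+))\to H_k(\M(X;\U,\eps,m_-))\Bigr).
\]
The same holds with $X$ and $nP$ exchanged.
\end{corollary}

\begin{proof}
The map on the right factors through the group on the left.
\end{proof}

\begin{corollary}\label{cor:noisy}
With probability at least $1-\alpha$, for all $\delta$ and $t$ and every $(\delta,t)$-perturbation $Y$ of the sample, $\M(Y;\cdot)$ and $\M(nP;\cdot)$ are interleaved with respect to
\[
(\U,\eps,m)\mapsto\bigl(\U^\delta,\ \eps+2\delta,\ (\sqrt m-s)^2-t\bigr),\qquad\sqrt m\geq s+\sqrt t.
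\]
\end{corollary}

\begin{proof}
Compose the interleavings of theorem \ref{thm:main} and proposition \ref{prop:pert}. In the direction from $Y$ to $nP$, finish with a structure map, using $(\sqrt{m-t}-s)^2\geq(\sqrt m-s)^2-t$.
\end{proof}

Together with proposition \ref{prop:density}, theorem \ref{thm:main} also shows that the sample recovers the filtration $\mathbb L$ of a uniformly continuous density, up to shifts that tend to zero, when $\eps\to0$ and $n\eps^D/\log n\to\infty$. The dimension enters only through this requirement that shrinking balls keep enough mass.

\subsection{Stability of the Mapper Graph Itself}

An interleaving compares complexes at different levels, whereas a user usually draws one graph. We now show that at most levels the sample gives exactly the graph of the population. Fix $\eps$ and $m_0>0$, and let $\U$ be a cover in which no point lies in more than $w$ boxes.

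\begin{lemma}\label{lem:count}
Let $\lambda$ be a dataset of total mass $n$, and let $m_1>m_2>\dots>m_p\geq m_0$. At most $2^{w+1}n/m_0$ of the structure maps $\M(\lambda;\U,\eps,m_j)\to\M(\lambda;\U,\eps,m_{j+1})$ fail to be isomorphisms.
\end{lemma}

\begin{proof}
The \emph{type} of a simplex is its set of bin indices, and its \emph{cell} is the intersection of its clusters. Structure maps preserve types. Call a simplex \emph{new} if it belongs to the first complex or is not in the image of the preceding map. If the cell of a simplex meets the cell of an earlier simplex of the same type, then the later simplex is the image of the earlier one. So new simplices of the same type have disjoint cells. Each point lies in cells of fewer than $2^w$ types, and each cell has mass greater than $m_0$. Hence there are at most $2^wn/m_0$ new simplices.

A map that is not surjective on simplices produces a new simplex. A map that is not injective loses at least one simplex, and the total number lost is at most the total number of new simplices. Adding the two bounds proves the lemma.
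\end{proof}

\begin{theorem}[Exact recovery at most levels]\label{thm:exact}
On the event of theorem \ref{thm:main}, for all such $\U$, $\eps$ and $m_0$,
\[
\M(X;\U,\eps,a^2)\cong\M(nP;\U,\eps,a^2)
\]
for every $a\geq\sqrt{m_0}+s$ outside a set of Lebesgue measure at most $2^{w+4}sn/m_0$.
\end{theorem}

\begin{proof}
Write $S_a$ and $Q_a$ for the complexes of the sample and of the population at level $a^2$. Call $a$ \emph{bad} for one of these two families if some structure map with both indices in $[a-s,a+s]$ is not an isomorphism. By lemma \ref{lem:count}, a collection of disjoint such intervals with bad centers has at most $2^{w+1}n/m_0$ members. Every bad value is within $2s$ of a center in a maximal collection. So the values that are bad for either family are covered by intervals of total length at most $2\cdot4s\cdot2^{w+1}n/m_0$.

Suppose $a$ is bad for neither family. The interleaving map $S_{a+s}\to Q_a$ is injective on simplices, because its composite with $Q_a\to S_{a-s}$ is an isomorphism. The interleaving map $S_a\to Q_{a-s}$ is surjective on simplices, because its composite with $Q_{a+s}\to S_a$ is an isomorphism. The structure isomorphisms $S_{a+s}\to S_a$ and $Q_a\to Q_{a-s}$ identify these two maps. Hence both are isomorphisms, and $S_a\cong Q_a$.
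\end{proof}

For example, fix $\kappa\in(0,1)$ and choose $\sqrt m$ uniformly between $\sqrt{\kappa n}$ and $2\sqrt{\kappa n}$. Then the two complexes are isomorphic except with probability $\alpha+O(2^w\kappa^{-3/2}s/\sqrt n)$. Up to logarithms, the number of points needed to recover the mapper graph at mass scale $\kappa$ is thus $O(\kappa^{-3})$ in every metric space.

\section{Optimality of the Shift}\label{sec:lower}

No method of estimating $\M(nP;\cdot)$ has a shift of smaller order, even on the real line. Let $\Omega=\{0,1,\dots,N\}\subset\R$, let $f(x)=x$, let $\eps=0$, and let $\U$ be the cover by single points. An \emph{estimator} is any procedure that takes a sample and returns a filtration in $m$ whose vertices are labeled by bins. We require interleaving maps to preserve these labels, as the maps of theorem \ref{thm:main} do.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
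Let $N\geq16$, $m_0\geq\log N$, and $(N+3)m_0\leq n$. Put $s_0=\frac1{10}\sqrt{\log N}$. For every estimator there is a distribution $P$ on $\Omega$ such that, with probability at least $1/2$, the output is not interleaved with $\M(nP;\U,0,\cdot)$ with respect to $m\mapsto(\sqrt m-s_0)^2$.
\end{theorem}

\begin{proof}
Let $h=\sqrt{(\log N)/24}$, so that $2s_0<h\leq\sqrt{m_0}$. For $1\leq j\leq N$, define $P_j$ by $nP_j\{j\}=(\sqrt{m_0}+h)^2$ and $nP_j\{i\}=m_0$ for the other $i\geq1$, with the remaining mass at $0$.

The complex $\M(nP_j;\U,0,m)$ has a vertex in bin $i$ exactly when $nP_j\{i\}>m$. Suppose the output is interleaved with it. Then at level $(\sqrt{m_0}+h/2)^2$ the output has a vertex in bin $j$ and in no other bin $i\geq1$. So the output determines $j$.

For $i\neq j$, the Kullback--Leibler divergence between the laws of the samples from $P_i$ and $P_j$ is
\[
(2h\sqrt{m_0}+h^2)\cdot2\log\bigl(1+h/\sqrt{m_0}\bigr)\leq6h^2=\tfrac14\log N.
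\]
Fano's inequality \cite{Yu} states that, among $N$ laws with pairwise divergences at most $\beta$, no procedure identifies the true one with average probability greater than $(\beta+\log2)/\log N$. Here this bound is at most $1/2$.
\end{proof}

Taking $m_0=\sqrt n$ and $N=\lfloor\sqrt n\rfloor-3$ gives $s_0$ of order $\sqrt{\log n}$. For fixed $q$, $w$ and $\alpha<1/2$, the shift in theorem \ref{thm:main} is therefore optimal up to a constant factor.

\end{document}
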